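# Square packing with conflicts: ratio 2.645 for perfect graphs and ratio 2 for bipartite graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In square packing with conflicts, squares must be packed, axis-parallel, into as few unit square bins as possible, and squares that are adjacent in a given graph $G$ must use different bins. Epstein, Levin and van Stee obtained absolute approximation ratios of $3.2744$ for perfect graphs and $2+\varepsilon$ for bipartite graphs.

For perfect graphs, we give a deterministic polynomial time algorithm that uses at most $1.645\cdot\mathrm{OPT}+\chi(G)$ bins, where $\chi(G)$ is the chromatic number. Its absolute approximation ratio is therefore at most $2.645$. For bipartite graphs, combining it with the earlier algorithm gives ratio $2$, which cannot be improved unless $P=NP$.

## 1 Introduction

Packing with conflicts models the assignment of objects to containers of limited capacity when certain pairs of objects must be kept apart. We consider the version in which the objects and the containers are squares.

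An input consists of items $V=\{1,\dots,n\}$ and a conflict graph $G=(V,E)$. Item $v$ is a square with rational side $s_v\in[0,1]$. A set of items may share a bin if it is independent in $G$ and its squares can be placed in the unit square, axis-parallel and with disjoint interiors. We write $\mathrm{OPT}$ for the smallest number of bins that hold all items, and $a(S)$ for the total area of a set $S$. Both $a(V)$ and $\chi(G)$ are at most $\mathrm{OPT}$.

An algorithm has (absolute) approximation ratio at most $\rho$ if it never uses more than $\rho\cdot\mathrm{OPT}$ bins. Since the problem contains graph coloring, a constant ratio can be expected only for restricted classes of graphs.

**Square packing without conflicts.** Deciding whether a set of squares fits into one bin is NP-hard [15]. Hence no ratio below $2$ is possible unless $P=NP$, even when $G$ has no edges. For that case, van Stee [18] attained ratio $2$, and Bansal et al. [2] gave an asymptotic approximation scheme.

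**One-dimensional packing with conflicts.** Jansen and Öhring [13] colored the graph and packed each color class separately, which gives ratio $2.7$ for perfect graphs. Epstein and Levin [5] reached $2.5$ by adding a matching step, and Doron-Arad and Shachnai [3] gave a $2.445$-approximation. For bipartite graphs, ratio $5/3$ is known [3, 12].

**Square packing with conflicts.** The closest work is that of Epstein, Levin and van Stee [6]. For perfect graphs they remove some small groups of items, found by matching or set packing, and then color and pack the rest. This gives ratio $3.2744$. For bipartite graphs they obtain $2+\varepsilon$ for every fixed $\varepsilon>0$. We know of no later improvement of either bound.

**Our results.** For perfect conflict graphs, we compute in deterministic polynomial time a packing into at most

$$1.645\cdot\mathrm{OPT}+\chi(G) \tag{1}$$

bins. This gives ratio $2.645$ (Theorem 2), and nearly halves the distance to the lower bound of $2$. For perfect graphs of bounded chromatic number, it gives asymptotic ratio $1.645$. For bipartite graphs we obtain the optimal absolute ratio $2$ (Theorem 1).

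The degree of the polynomial in the running time is very large. Also, the $3.2744$-approximation of [6] needs only an optimal coloring, whereas we also compute maximum weight cliques and independent sets. All three tasks take polynomial time in perfect graphs [9].

We round a linear program and pass the remaining items to a simpler algorithm, as in the method of Bansal, Caprara and Sviridenko [1]. From [3] we take two ideas: viewing each item larger than $1/2$ as a bin to be filled, with the rounding of Fleischer et al. [8], and filling free space from a largest independent set of tiny items. Our weights have the form used in [6], and the separation of large from tiny items follows [2].

Two further ingredients are needed. First, the usual way of solving a configuration program leads here to a budgeted independent set problem. Under the Small Set Expansion Hypothesis, that problem has no approximation better than $2$, even in bipartite graphs [4]. We therefore treat tiny items fractionally in the program and pack them greedily. Second, part of our rounding is adaptive: a configuration receives a bin only if enough of its weight is still unpacked. We control this part with the weighted potential of Hart and Mas-Colell [11], written with exponential lifetimes (compare [14]). Gupta, Lee and Li [10] used a related potential for set cover.

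## 2 Bipartite graphs

We first derive the result for bipartite graphs from the bound (1). The proof of (1) in Section 3 does not depend on this section.

**Theorem 1** *Square packing with a bipartite conflict graph has a deterministic polynomial time algorithm with absolute approximation ratio at most $2$.*

**Proof** Run the algorithm of Section 3 and the $(2+\varepsilon)$-approximation of [6] with $\varepsilon=0.4$, and keep the better packing.

If $\mathrm{OPT}=1$, then $\chi(G)=1$, and (1) is less than $3$. If $\mathrm{OPT}=2$, the second algorithm uses at most $\lfloor4.8\rfloor=4$ bins. If $\mathrm{OPT}\ge3$, then (1) is at most $1.645\cdot\mathrm{OPT}+2<2\cdot\mathrm{OPT}+1$. □

## 3 An algorithm for perfect graphs

An item is *big* if its side exceeds $\frac12$. It is an *A-item* if its side is in $(\frac13,\frac12]$, and a *B-item* if its side is in $(\frac14,\frac13]$. Let $n_A(S)$ and $n_B(S)$ count the A-items and B-items of $S$. Put

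$$r=\frac{17}{10},\qquad \alpha=\frac14-\frac r9=\frac{11}{180},\qquad \beta=\frac19-\frac r{16}=\frac7{1440}.$$

The weight $w$ of an item is defined as follows.

| side $s$ | $[0,\frac14]$ | $(\frac14,\frac13]$ | $(\frac13,\frac12]$ | $(\frac12,1]$ |
|---|---|---|---|---|
| weight | $rs^2$ | $rs^2+\beta$ | $rs^2+\alpha$ | $0$ |

An A-item weighs more than $\frac14$, and a B-item more than $\frac19$. The bins of big items will be counted separately. We write $t^+=\max\{t,0\}$.

### 3.1 NFD

NEXT FIT DECREASING (NFD) takes the items in order of nonincreasing side and places them from left to right in horizontal slices. The height of a slice is the side of its first item. An item that does not fit in the current slice starts a new slice, in a new bin if necessary.

**Lemma 1 (Meir and Moser [16]; Moon and Moser [17])** *Let $S$ be a set of squares with largest side $x$, and let $H,H'\ge x$. If $a(S)\le x^2+(H-x)(H'-x)$ or $a(S)\le HH'/2$, then $S$ can be packed into an $H\times H'$ rectangle in polynomial time.*

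Call a bin of NFD *closed* if it is not the last bin. Consider a closed bin with slices of heights $h_1\ge\dots\ge h_m$, and let $h_{m+1}$ be the side of the first item of the next bin. Then $h_1+\dots+h_{m+1}>1$.

The $i$th *shifted slice* is obtained from slice $i$ by removing its first item and adding the item that follows the slice. It has at least $\lfloor1/h_i\rfloor$ items. Their sides are at least $h_{i+1}$ and sum to more than $1-h_i$. Its area $Z_i$ therefore satisfies

$$Z_i\ge h_{i+1}\max\{1-h_i,\ \lfloor1/h_i\rfloor h_{i+1}\}. \tag{2}$$

**Lemma 2** *If $k$ is a positive integer, $j\le m$ and $h_j\le1/k$, then*

$$\sum_{i=j}^mZ_i\ \ge\ \frac k{k+1}(1-h_1-\dots-h_j)-\frac1{k+1}\Big(h_j-\frac1{k+1}\Big)^+.$$

**Proof** Let $i\ge j$. If $h_i\le\frac1{k+1}$ or $h_{i+1}>\frac1{k+1}$, then (2) gives $Z_i\ge\frac k{k+1}h_{i+1}$. At most one index satisfies neither condition. For that index, (2) shows that this inequality fails by at most $(h_i-\frac1{k+1})h_{i+1}\le\frac1{k+1}(h_j-\frac1{k+1})$. Now sum over $i$. □

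Let $Z=\sum_iZ_i$. Let $W$ be the weight of the closed bin plus the weight of the first item of the next bin.

**Lemma 3** *A closed bin without big items has the following properties.*

*(a) If $h_1\le\frac14$, then $rZ\ge1$.*

*(b) If $\frac14<h_1\le\frac13$, then $Z\ge\frac{13}{16}-h_1$.*

*(c) In all cases, $W\ge1$.*

**Proof** Apply Lemma 2 with $j=1$. For (a), take $k=4$ to get $Z\ge\frac45\cdot\frac34-\frac1{100}=0.59>1/r$. For (b), take $k=3$.

For (c), note that $W\ge r(h_1^2+Z)$. This suffices in case (a). It also suffices in case (b), where $h_1^2+Z\ge\frac{13}{16}-\frac29=\frac{85}{144}>1/r$. It remains to consider a bin that starts with an A-item. Here $m\ge2$.

**Case 1** $h_2\le\frac14$. By (2),
$$Z\ge(1-h_1)h_2+(1-h_2)(1-h_1-h_2)=1-h_1-h_2(1-h_2).$$
So $h_1^2+Z\ge\frac34-\frac3{16}=\frac9{16}$, and $W\ge\frac9{16}r+\alpha>1.01$.

**Case 2** $\frac14<h_2\le\frac13$. We have $Z_1\ge2h_2^2$. Lemma 2 with $j=2$ and $k=3$ then gives
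$$h_1^2+Z\ge\tfrac{13}{16}+\big(h_1^2-\tfrac34h_1\big)+\big(2h_2^2-h_2\big)\ge\tfrac{13}{16}-\tfrac9{64}-\tfrac18=\tfrac{35}{64}.$$
The first shifted slice has at least two items, all with side above $\frac14$. So $W\ge\frac{35}{64}r+\alpha+2\beta>1.0005$.

**Case 3** $h_2>\frac13$. The bin has at least three A-items. Lemma 2 with $j=1$ and $k=2$ gives $h_1^2+Z\ge h_1^2-h_1+\frac79\ge\frac{19}{36}$. So $W\ge\frac{19}{36}r+3\alpha>1.08$. □

### 3.2 An algorithm for independent sets

The next lemma corresponds to Claim 2 of [6]. Our parameters violate the conditions imposed there, so a new proof is required.

**Lemma 4** *An independent set $S$ without big items can be packed into at most $w(S)+1$ bins in polynomial time.*

**Proof** Call a packed bin *heavy* if its weight is at least $1$. We show how to either pack $S$ as required or find a heavy bin. In the second case we set that bin aside and repeat with the remaining items, and the lemma follows by induction.

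Four A-items form a heavy bin, and so do nine B-items. We may thus assume $n_A(S)\le3$ and $n_B(S)\le8$. Run NFD, and let $N$ be the number of bins. We may assume that the first bin is not heavy. By Lemma 3(c), we may also assume $N\ge3$.

Let $W$ and $h_1,h_2,\dots$ refer to the first bin, and let $z$ be the side of the first item of the second bin. The items counted by $W$ and the shifted slices of bins $2,\dots,N-1$ are pairwise disjoint. If $z\le\frac14$, then Lemma 3(a,c) gives $w(S)\ge N-1$, as required.

Suppose that $z>\frac14$. The first bin has at least four items, so it contains all A-items, and $z\le\frac13$. A closed bin that starts with a B-item holds at least nine items. Since $n_B(S)\le8$, the first bin starts with an A-item, and the third starts with an item of side at most $\frac14$. By Lemma 3(a,b), we again have $w(S)\ge N-1$ provided that

$$W-rz\ge2-\tfrac{13}{16}r=0.61875. \tag{3}$$

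The first bin has only A-items and B-items. If it had three slices, it would weigh more than $\frac14+\frac79$ when $h_2\le\frac13$, and more than $\frac34+\frac49$ otherwise. It would then be heavy. So it has exactly two slices, and $h_1+h_2+z>1$.

**Case 1** $n_A(S)=1$. Take the first two items of the first slice, the first three of the second slice, and the first item of the second bin. These are one A-item and five B-items. They fit into one bin, with the A-item occupying four cells of a $3\times3$ grid. By the Cauchy–Schwarz inequality, their area is at least $h_1^2+2h_2^2+3z^2\ge\frac6{11}$. They weigh at least $\frac6{11}r+\alpha+5\beta>1.01$, so they form a heavy bin.

**Case 2** $n_A(S)=2$. Both A-items are in the first slice, and the second slice has at least three items. So $W\ge r(h_1^2+\frac19+h_2^2+3z^2)+2\alpha$. Moreover,
$$h_1^2+h_2^2+3z^2-z\ge\tfrac12(1-z)^2+3z^2-z\ge\tfrac3{14}.$$
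Hence $W-rz\ge r(\frac3{14}+\frac19)+2\alpha>0.67$, and (3) holds.

**Case 3** $n_A(S)=3$ and $h_1+h_2>\frac34$. Here $h_2>\frac13$, so $h_1^2+2h_2^2\ge(\frac34-h_2)^2+2h_2^2\ge\frac{19}{48}$. Hence
$$W-rz\ge r(h_1^2+2h_2^2+2z^2-z)+3\alpha\ge r\big(\tfrac{19}{48}-\tfrac18\big)+3\alpha>0.64,$$
and (3) holds.

**Case 4** $n_A(S)=3$ and $h_1+h_2\le\frac34$. The first bin has an empty $1\times\frac14$ strip. Sort the items of side at most $\frac14$ by nonincreasing side, and take the longest prefix of area at most $\frac18$. By Lemma 1, this prefix can be added to the strip.

If the prefix is the whole list, only B-items remain, and they fit into one more bin. This suffices because $w(S)\ge W\ge1$. Otherwise the prefix has at least two items, so the next item has at most half the area of the prefix. The prefix then has area above $\frac1{12}$. The bin now weighs more than $\frac34+\frac19+\frac r{12}>1.002$, so it is heavy. □

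Very small items can be packed more efficiently. From now on, let $\varepsilon=10^{-5}$. The intervals $(\varepsilon^{2i+2},\varepsilon^{2i}]$ for $1\le i\le\varepsilon^{-3}$ are disjoint. We can therefore find $\delta=\varepsilon^{2i}$ such that the items with side in $(\varepsilon^2\delta,\delta]$ have total area at most $\varepsilon^3a(V)\le\varepsilon^3\,\mathrm{OPT}$. Call these items *medium*. Items with side above $\delta$ are *large*, and this includes the big items. The remaining items are *tiny*. Put $\eta=\varepsilon\delta$, so that tiny items have side at most $\varepsilon\eta$.

**Procedure Fill.** The input is a bin holding a set $Q$ of items, and a list of tiny items. Divide the bin into cells of side $\eta$. Into each cell whose interior avoids $Q$, pack the longest prefix of the remaining list whose area is at most $(1-\varepsilon)^2\eta^2$.

Each prefix fits by Lemma 1. Suppose that the list is not exhausted. Then every free cell receives area at least $((1-\varepsilon)^2-\varepsilon^2)\eta^2=(1-2\varepsilon)\eta^2$. An item $v$ blocks cells of total area at most $(s_v+2\eta)^2$. So Fill packs area at least

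$$(1-2\varepsilon)\Big(1-\sum_{v\in Q}(s_v+2\eta)^2\Big). \tag{4}$$

Note that $(s_v+2\eta)^2$ is at most $(1+5\varepsilon)s_v^2$ for a large item, and at most $9\varepsilon^{-2}s_v^2$ for a medium item.

**Lemma 5** *Let $S$ be an independent set without big items, with large, medium and tiny parts $S_L,S_M,S_T$. In polynomial time, $S$ can be packed into at most*
$$1+w(S_L)+9\varepsilon^{-2}a(S_M)+(1+3\varepsilon)a(S_T)$$
*bins.*

**Proof** Pack $S_L\cup S_M$ by Lemma 4. Add $S_T$ by applying Fill to one bin after another, opening new bins when necessary. If no new bin is opened, the bound follows from Lemma 4. Otherwise, (4) applies to all but the last of the $N$ bins, so
$$N-1\le\frac{a(S_T)}{1-2\varepsilon}+(1+5\varepsilon)a(S_L)+9\varepsilon^{-2}a(S_M).$$
The bound follows because $w(S_L)\ge r\,a(S_L)$. □

### 3.3 The general algorithm

A *configuration* is an independent set of large items that fits into one bin. We include $n$ distinct copies of the empty configuration. A configuration is *anchored* if it contains a big item, which is then unique, and *plain* otherwise.

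A configuration has at most $\delta^{-2}$ items, which is bounded by a constant. To test whether so few squares fit, it suffices to try coordinates that are sums of their sides, since any packing can be pushed left and down. So all configurations can be listed, with packings, in polynomial time.

Let $T_C$ be the set of tiny items that have no neighbor in $C$. Let $P_C$ be the convex hull of the incidence vectors of the independent subsets of $T_C$. We use the following linear program, in which $y_C$ is a vector indexed by the tiny items.

$$\begin{aligned}
\text{minimize }\ &\sum_Cx_C\\
\text{subject to }\ &\sum_{C\ni v}x_C=1&&\text{for all large }v,\\
&\sum_Cy_{C,v}=1&&\text{for all tiny }v,\\
&\sum_vs_v^2\,y_{C,v}\le(1-a(C))\,x_C&&\text{for all }C,\\
&y_C\in x_CP_C,\quad0\le x_C\le1&&\text{for all }C.
\end{aligned}$$

An optimal packing gives a solution of value $\mathrm{OPT}$. Since $G$ is perfect, $y_C\in x_CP_C$ holds exactly when $y_C$ is nonnegative, is supported on $T_C$, and has sum at most $x_C$ on every clique. These constraints can be separated by a maximum weight clique computation. The ellipsoid method therefore solves the program in polynomial time [9].

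Fix an optimal solution, and discard the configurations with $x_C=0$. For a large item $v$ that is not big, let
$$\lambda_v=\sum_{C\ni v,\ C\text{ plain}}x_C,\qquad b_v=1-\lambda_v=\sum_{C\ni v,\ C\text{ anchored}}x_C.$$

We next define the potential. Let $S$ be a subset of a plain configuration, and put $c(S)=\min\{1,w(S)\}$. This is the cost of the cheaper of two options: giving $S$ a bin, or leaving it to Lemma 5. Let $S_t$ be a random subset that contains each $v\in S$ independently with probability $e^{-\lambda_vt}$. Define
$$\varphi(S)=\int_0^\infty\mathbb E\,c(S_t)\,dt.$$

The expectation is multilinear in the probabilities, so its derivative in $t$ is $-\sum_{v\in S}\lambda_v\big(\mathbb E\,c(S_t)-\mathbb E\,c((S-v)_t)\big)$. Integrating gives

$$\sum_{v\in S}\lambda_v\big(\varphi(S)-\varphi(S-v)\big)=c(S). \tag{5}$$

Since $\varphi(\emptyset)=0$ and $|S|$ is bounded, (5) computes $\varphi(S)$ exactly in polynomial time. For a set $R$ of large items, none of them big, define
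$$\Phi(R)=\sum_{v\in R:\ \lambda_v=0}w(v)+\sum_{C\text{ plain}}x_C\,\varphi(C\cap R).$$
The function $c$ is monotone and submodular, and hence so are $\varphi$ and $\Phi$.

To *open* a configuration $C$ means the following. Put its still unpacked items into a new bin. Then find an independent set of maximum area among the unpacked items of $T_C$, and apply Fill to the bin and this set. The resulting bin has no conflicts.

Let $\tau=\frac27$. We state Step 2 below with random choices, which Lemma 8 will remove.

**Algorithm Round and Color (RC):**

1. Classify the items and solve the linear program.
2. Perform the following independent *trials*, in this order.

   (a) For each big item, open exactly one configuration containing it, choosing $C$ with probability $x_C$.

   (b) For each plain configuration $C$, open it with probability $\tau x_C$.
3. Let $R$ be the set of unpacked large items. Remove from $R$ the items with $\lambda_v=0$, and call them *deferred*. While $R\ne\emptyset$, do the following.

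   (a) Find a plain configuration $C$ that meets $R$ and satisfies $\Phi(R)-\Phi(R\setminus C)\ge c(C\cap R)$.

   (b) If $w(C\cap R)\ge1$, pack $C\cap R$ into a new bin. Otherwise defer its items. Replace $R$ by $R\setminus C$.
4. Color the graph induced by all unpacked items optimally, and pack each color class by Lemma 5.

**Lemma 6** *The configuration required in Step 3(a) always exists. The number of bins used in Step 3, plus the total deferred weight, is at most the value of $\Phi(R)$ at the start of that step.*

**Proof** Submodularity and (5) give
$$\sum_{C\text{ plain}}x_C\big(\Phi(R)-\Phi(R\setminus C)\big)\ \ge\ \sum_{v\in R}\lambda_v\big(\Phi(R)-\Phi(R-v)\big)\ =\ \sum_{C\text{ plain}}x_C\,c(C\cap R).$$
Configurations disjoint from $R$ contribute zero to both outer sums. Some plain configuration meets $R$, since $\lambda_v>0$ for all $v\in R$. So a suitable $C$ exists.

Each iteration increases the number of bins plus the deferred weight by $c(C\cap R)$, and decreases $\Phi$ by at least as much. The initial removal decreases $\Phi$ by exactly the weight it defers. □

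From now on, $R$ denotes the set of large items left by Step 2, and $\ell$ denotes the number of bins opened in that step. Both depend only on which configurations are opened.

**Lemma 7** *With random trials,*
$$\mathbb E[\ell+\Phi(R)]\le\sum_{C\text{ plain}}x_C\Big(\frac{93}{128}+\frac1{3840}+\frac{w(C)}2-\frac{17\,n_A(C)}{1024}\Big)+\sum_{C\text{ anchored}}x_C\Big(1+\frac{w(C)}e+\frac{17\,n_A(C)}{512}\Big).$$

**Proof** We use the following sampling inequality [7]. If $f$ is submodular, and $D(q)$ contains each element of $D$ independently with probability $q$, then

$$(1-q)f(\emptyset)+qf(D)\le\mathbb E\,f(D(q)). \tag{6}$$

*Reduction to one configuration.* Let $R'$ be the set of large items left after Step 2(a). It contains no big item. The trials are independent, so $\Pr[v\in R']\le e^{-b_v}$.

Condition on $R'$. The trial of a plain configuration $C$ deletes all of $C$ with probability $\tau x_C$. Replace it by a trial that deletes each item of $C$ independently with this probability. The function $D\mapsto\Phi(R''\setminus D)$ is submodular for every fixed $R''$, so by (6) the replacement does not decrease $\mathbb E\,\Phi(R)$.

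After all these replacements, each $v\in R'$ survives independently with probability at most $e^{-\tau\lambda_v}$. By monotonicity and the definition of $\varphi$,

$$\mathbb E[\ell+\Phi(R)]\le\sum_{C\text{ anchored}}x_C+\sum_{v:\ \lambda_v=0}\frac{w(v)}e+\sum_{C\text{ plain}}x_CF_C, \tag{7}$$

where
$$F_C=\tau+\int_\tau^\infty\mathbb E\,c\big((C\cap R')_t\big)\,dt.$$

*A stopping time.* Fix a plain $C$. For the analysis, divide each A-item $v\in C$ into two *pieces*: a *head* of weight $\frac14$, and a piece of weight $w(v)-\frac14$. Every other item of $C$ is a single piece. Write $w_j$ for the weight of piece $j$, and $v(j)$ for its item.

Give each piece an exponential variable $X_j$ of mean $1$, independently of the other pieces and of $R'$. Piece $j$ is *alive* at time $t$ if $v(j)\in R'$ and $X_j>\lambda_{v(j)}t$. Let $L(t)$ be the total weight alive at time $t$. Applying (6) to the two pieces of each A-item in turn gives
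$$\mathbb E\,c\big((C\cap R')_t\big)\le\mathbb E\min\{1,L(t)\}.$$

There are at most four heads. Take their variables $X_j$, and add further independent exponential variables of mean $1$ until there are exactly four. Let $K(t)$ count how many of these four exceed $t$, and put
$$\sigma=\sup\{t\ge0:\ K(t)/4+e^{-t}\ge1\}.$$
Bound $\min\{1,L(t)\}$ by $1$ before time $\max\{\sigma,\tau\}$, and by $L(t)$ afterwards. Since the exponential variables are independent of $R'$,

$$F_C\le\mathbb E\max\{\sigma,\tau\}+\sum_jw_j\,e^{-b_{v(j)}}\,\mathbb E\big(X_j/\lambda_{v(j)}-\sigma\big)^+. \tag{8}$$

With $p=e^{-t}$, the variable $K(t)$ is binomial with parameters $4$ and $p$. Hence
$$\mathbb E\,\sigma=\sum_{k=1}^4\binom4k\int_{1-k/4}^1p^{k-1}(1-p)^{4-k}\,dp=\frac{1+40+81+64}{256}=\frac{93}{128}.$$
Since $e^{-\tau}>\frac34$, we can have $\sigma<t\le\tau$ only if $K(t)=0$. Therefore
$$\mathbb E(\tau-\sigma)^+\le\int_{3/4}^1\frac{(1-p)^4}p\,dp\le\frac43\cdot\frac1{5\cdot4^5}=\frac1{3840}.$$
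So the first term of (8) is at most $\frac{93}{128}+\frac1{3840}$.

*The cost of a piece.* Fix a piece $j$, and write $\lambda=\lambda_{v(j)}$ and $b=1-\lambda$. Condition on all exponential variables except $X_j$. Let $\sigma_0\le\sigma_\infty$ be the values of $\sigma$ for $X_j=0$ and $X_j=\infty$, and put $d=e^{-\sigma_0}-e^{-\sigma_\infty}$. Then $\sigma=\max\{\sigma_0,\min\{X_j,\sigma_\infty\}\}$.

As a function of $X_j$, the quantity $(X_j-\lambda\sigma)^+$ is continuous and vanishes up to $\lambda\sigma_0$. After that it has slope $1$, except on $(\sigma_0,\sigma_\infty)$, where it has slope $1-\lambda$. Integrating the slope against $\Pr[X_j>t]=e^{-t}$ shows that its conditional mean is $e^{-\lambda\sigma_0}-\lambda d$.

Convexity gives $e^{-b-\lambda\sigma_0}\le b/e+\lambda e^{-\sigma_0}$, and we have $e^{-b}\ge1-b$. So, under the conditioning,

$$e^{-b}\,\mathbb E(X_j/\lambda-\sigma)^+=\frac{e^{-b-\lambda\sigma_0}}\lambda-e^{-b}d\ \le\ e^{-\sigma_\infty}+\frac b\lambda\Big(\frac1e+d\Big). \tag{9}$$

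We now remove the conditioning. If $j$ is not a head, then $d=0$ and $\sigma_\infty=\sigma$. The symmetry $(K,p)\mapsto(4-K,1-p)$ gives
$$\mathbb E\,e^{-\sigma}=\int_0^1\Pr[K/4+p<1]\,dp=\frac12.$$

If $j$ is a head, let $K'$ be binomial with parameters $3$ and $p$. Then $\mathbb E\,e^{-\sigma_\infty}=\int_0^1\Pr[(K'+1)/4+p<1]\,dp$, which equals
$$\int_0^{3/4}(1-p)^3dp+\int_0^{1/2}3p(1-p)^2dp+\int_0^{1/4}3p^2(1-p)\,dp=\frac{255+176+13}{1024}=\frac12-\frac{17}{256}.$$
The symmetry $(K',p)\mapsto(3-K',1-p)$ gives $\mathbb E\,e^{-\sigma_0}=1-\mathbb E\,e^{-\sigma_\infty}$. So $\mathbb E\,d=\frac{17}{128}$.

*Summation.* Let $u(v)=w(v)/e+\frac{17}{512}$ for an A-item, and $u(v)=w(v)/e$ for any other item. Each head weighs $\frac14$, so (8) and (9) give
$$F_C\le\frac{93}{128}+\frac1{3840}+\frac{w(C)}2-\frac{17\,n_A(C)}{1024}+\sum_{v\in C}\frac{b_v}{\lambda_v}u(v).$$
Substitute this into (7). The last terms contribute $\sum_{v:\lambda_v>0}b_vu(v)$. An item with $\lambda_v=0$ has $b_v=1$, so its term in (7) is also at most $b_vu(v)$. The lemma follows because $\sum_vb_vu(v)=\sum_{C\text{ anchored}}x_C\sum_{v\in C}u(v)$. □

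Let $M$ denote the right-hand side of Lemma 7. The next lemma accounts for the tiny items and makes the algorithm deterministic.

**Lemma 8** *The outcomes of the trials can be chosen in deterministic polynomial time so that the set $U$ of tiny items left by Step 2 satisfies*
$$\ell+\Phi(R)+a(U)\le M+\frac12\sum_{C\text{ anchored}}x_C(1-a(C))+\frac79\sum_{C\text{ plain}}x_C(1-a(C))+7\varepsilon\,\mathrm{OPT}.$$

**Proof** At any moment of Step 2, let $U$ be the current set of unpacked tiny items, and put $Y_C=\sum_{v\in U}s_v^2\,y_{C,v}$.

We claim that opening $C$ packs tiny items of area at least $Y_C/x_C-7\varepsilon$. Since $y_C/x_C\in P_C$, the independent set given to Fill has area at least $Y_C/x_C$. If Fill does not pack all of it, then by (4) it packs area at least
$$(1-2\varepsilon)\big(1-(1+5\varepsilon)a(C)\big)\ge1-a(C)-7\varepsilon\ge Y_C/x_C-7\varepsilon.$$
This proves the claim.

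Every configuration belongs to exactly one trial. Call it *pending* until that trial is performed. Give each tiny item the price
$$\pi_v=1-\frac12\sum_{C\text{ anchored, pending}}y_{C,v}-\frac29\sum_{C\text{ plain, pending}}y_{C,v},$$
and let $\Psi=\sum_{v\in U}\pi_vs_v^2$. Prices are always at least $\frac12$, and during Step 2(b) they are at least $\frac79$.

Consider the next trial, performed at random. Let $q$ be the probability that it opens a bin, and let $Y$ be the sum of $Y_C$ over its configurations. We update the prices first, and then remove the packed items from $U$.

- In Step 2(a), the update raises $\Psi$ by $Y/2$. The expected area packed is at least $Y-7\varepsilon q$, at prices of at least $\frac12$.
- In Step 2(b), the update raises $\Psi$ by $\frac29Y$. The expected area packed is at least $\tau Y-7\varepsilon q$, at prices of at least $\frac79$. Note that $\frac79\tau=\frac29$.

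In both cases the expected increase of $\Psi$ is at most $7\varepsilon q$.

Let $\ell'$ be the number of bins that the trials not yet performed will open, and define
$$\Gamma=\Psi+\mathbb E\big[\ell+\Phi(R)+7\varepsilon\ell'\ \big|\ \text{the outcomes so far}\big].$$
The next trial decreases the second term by $7\varepsilon q$ in expectation. Hence some outcome does not increase $\Gamma$, and we always choose such an outcome.

This choice takes polynomial time. A trial has polynomially many outcomes, and for each of them we can evaluate $\Gamma$ exactly. Indeed, the only nontrivial term is the expectation of $\Phi(R)$. Each summand of $\Phi(R)$ depends on the intersection of $R$ with one set of bounded size. The distribution of that intersection can be updated through the remaining trials one at a time.

At the end, $\Gamma=\ell+\Phi(R)+a(U)$. At the start, $\pi_v=\frac12\sum_{C\text{ anchored}}y_{C,v}+\frac79\sum_{C\text{ plain}}y_{C,v}$, so the area constraints of the program bound $\Psi$ by the two sums in the statement. Also at the start, $\mathbb E\,\ell'\le\sum_Cx_C\le\mathrm{OPT}$. Lemma 7 completes the proof. □

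**Theorem 2** *For square packing with a perfect conflict graph $G$, Algorithm RC with the choices of Lemma 8 is deterministic, runs in polynomial time, and uses at most $1.645\cdot\mathrm{OPT}+\chi(G)$ bins. In particular, its absolute approximation ratio is at most $2.645$.*

**Proof** We have seen that each step takes polynomial time and produces valid bins. Step 4 has at most $\chi(G)$ color classes, and their large items are exactly the deferred items. The medium items have area at most $\varepsilon^3\,\mathrm{OPT}$, and $a(U)\le\mathrm{OPT}$. By Lemmas 5 and 6, the number of bins is at most
$$\chi(G)+\ell+\Phi(R)+a(U)+12\varepsilon\,\mathrm{OPT}.$$
By Lemma 8, this is at most $\chi(G)+\sum_Cx_C\gamma_C+19\varepsilon\,\mathrm{OPT}$, where
$$\gamma_C=\begin{cases}\frac{93}{128}+\frac1{3840}+\frac12w(C)-\frac{17}{1024}n_A(C)+\frac79(1-a(C))&\text{if $C$ is plain,}\\[4pt]1+\frac1ew(C)+\frac{17}{512}n_A(C)+\frac12(1-a(C))&\text{if $C$ is anchored.}\end{cases}$$

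It remains to bound $\gamma_C$. In a packed bin, every item of side above $\frac13$ has in its interior one of the four points $(i/3,j/3)$ with $i,j\in\{1,2\}$. Every item of side above $\frac14$ has in its interior one of the nine points $(i/4,j/4)$ with $i,j\in\{1,2,3\}$. A big item has at least four of these nine points in its interior.

**Case 1** $C$ is plain. Then $n_A\le4$ and $n_A+n_B\le9$. We have $w(C)=r\,a(C)+\alpha n_A+\beta n_B$. Since $\frac r2>\frac79$ and $\frac\alpha2-\frac{17}{1024}>\frac\beta2$,
$$\gamma_C\le\frac{93}{128}+\frac1{3840}+\frac r2+4\Big(\frac\alpha2-\frac{17}{1024}\Big)+\frac{5\beta}2<1.6448.$$

**Case 2** $C$ is anchored. Then $n_A\le3$ and $n_A+n_B\le5$. The part of the bin outside the big item has area less than $\frac34$. Since $\frac re>\frac12$ and $\alpha>\beta$,
$$\gamma_C\le1+\frac1e\Big(\frac{3r}4+3\alpha+2\beta\Big)+\frac{51}{512}<1.64.$$

Finally, $\sum_Cx_C\le\mathrm{OPT}$ and $1.6448+19\varepsilon<1.645$. This proves (1). The ratio $2.645$ follows from $\chi(G)\le\mathrm{OPT}$. □

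## 4 Conclusion

Assuming $P\ne NP$, the best absolute approximation ratio for square packing with conflicts is exactly $2$ for bipartite graphs, and lies between $2$ and $2.645$ for perfect graphs. Closing the second gap remains open. Our analysis pays for one almost empty bin per color, and takes no credit for the possibility that the rounding lowers the chromatic number. It would be interesting to know whether a rounding can guarantee such a decrease, and whether our ratios can be reached with a practical running time.

## References

[1] N. Bansal, A. Caprara, and M. Sviridenko. A new approximation method for set covering problems, with applications to multidimensional bin packing. *SIAM Journal on Computing*, 39(4):1256–1278, 2009.

[2] N. Bansal, J. Correa, C. Kenyon, and M. Sviridenko. Bin packing in multiple dimensions: Inapproximability results and approximation schemes. *Mathematics of Operations Research*, 31(1):31–49, 2006.

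[3] I. Doron-Arad and H. Shachnai. Approximating bin packing with conflict graphs via maximization techniques. arXiv:2302.10613, 2023.

[4] I. Doron-Arad and H. Shachnai. Tight bounds for budgeted maximum weight independent set in bipartite and perfect graphs. arXiv:2307.08592, 2023.

[5] L. Epstein and A. Levin. On bin packing with conflicts. In *Proc. 4th Workshop on Approximation and Online Algorithms*, pages 160–173, 2006.

[6] L. Epstein, A. Levin, and R. van Stee. Two-dimensional packing with conflicts. *Acta Informatica*, 45(3):155–175, 2008. Numbering refers to the manuscript *Multi-dimensional packing with conflicts* of August 8, 2007.

[7] U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4):1133–1153, 2011.

[8] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems. *Mathematics of Operations Research*, 36(3):416–431, 2011.

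[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1993.

[10] A. Gupta, E. Lee, and J. Li. A local search-based approach for set covering. arXiv:2211.04444, 2022.

[11] S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 57(3):589–614, 1989.

[12] Z. Huang, A. Zhang, G. Dósa, Y. Chen, and C. Xiong. Improved approximation algorithms for bin packing with conflicts. *International Journal of Foundations of Computer Science*, 36(5), 2025.

[13] K. Jansen and S. Öhring. Approximation algorithms for time constrained scheduling. *Information and Computation*, 132:85–108, 1997.

[14] K. Kollias and T. Roughgarden. Restoring pure equilibria to weighted congestion games. *ACM Transactions on Economics and Computation*, 3(4), 2015.

[15] J. Y.-T. Leung, T. W. Tam, C. S. Wong, G. H. Young, and F. Y. L. Chin. Packing squares into a square. *Journal of Parallel and Distributed Computing*, 10:271–275, 1990.

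[16] A. Meir and L. Moser. On packing of squares and cubes. *Journal of Combinatorial Theory*, 5:126–134, 1968.

[17] J. W. Moon and L. Moser. Some packing and covering theorems. *Colloquium Mathematicum*, 17:103–110, 1967.

[18] R. van Stee. An approximation algorithm for square packing. *Operations Research Letters*, 32(6):535–539, 2004.
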